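# RECOVERING FORECASTERS' PREFERENCES WHEN SUPPORTS ARE PRIVATE

Claude

*Autonomous unpublished manuscript*

A forecaster who must report a value she considers possible generically reveals her loss function to an observer who sees her beliefs. We ask what she reveals if she may know privately that some outcomes are impossible. The usual moment conditions then fail, because private information changes the set of admissible forecasts. For every convex loss we find the exact nonparametric identified set under the most informative data. It consists of the losses that are more convex in an explicit three-point sense, so no convex loss on three or more outcomes is identified. Losses that never reward a compromise between two outcomes remain identified. If beliefs in fact have full support, the asymmetry of $k$th power loss, $k>1$, is identified at best up to a factor of exactly $k$. We also give sharp moment inequalities for convex losses and arbitrary data, and we show that checking a general loss against the data is NP-hard.

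## 1. INTRODUCTION

Suppose that a forecaster minimizes expected loss over the outcomes she considers possible, and that the econometrician cannot tell which outcomes she has ruled out. Which joint distributions of forecasts and realizations can she produce? Which other loss functions could have produced them?

These questions arise from Lieli and Stinchcombe (2013), henceforth LS. They show that a generic loss function can be recovered up to scale when forecasts are confined to the support of an observed, sufficiently variable forecast distribution. Variation in the support is essential to their result. Lieli, Stinchcombe, and Grolmusz (2019) show that it even separates the Bregman losses, all of which have the mean as their unrestricted optimal forecast. When LS turn to unobserved covariates, they consider binary outcomes and smooth losses with interval supports. In neither case can private information open a gap in the support. Yet gaps are what makes a smooth convex loss recoverable.

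The literature handles private information by averaging it out. A forecast that beats a fixed alternative after every private signal also beats it on average. This observation underlies the moment conditions of Elliott, Komunjer, and Timmermann (2005) and Schmidt, Katzfuss, and Gneiting (2021). In the form of obedience inequalities, it characterizes Bayesian behavior under unknown information (Caplin and Martin, 2015; Bergemann and Morris, 2016) and yields sharp identified sets (Gualdani and Sinha, 2020). It requires a set of actions that does not move with the signal. Barseghyan, Coughlin, Molinari, and Teitelbaum (2021) allow unobserved choice sets, but theirs are not the supports of posterior beliefs. Here a single hidden object determines both the belief and the choice set, and Bayes' rule ties it to the observed realizations.

We obtain three characterizations.

- Theorem 1 treats the most informative data. If the true loss is convex, another continuous loss fits these data if and only if it is more convex on every triple of outcomes. No data can rule out, for example, that a square loss forecaster has quartic loss. With three outcomes, the knife-edge "three-point boundary problem" of LS becomes the frontier between the identified and the unidentified losses, and both sets have interior.
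- Theorem 2 treats a forecaster whose beliefs have no gaps, a fact that the econometrician cannot verify. It implies that conditional mean forecasts are compatible with every asymmetric quadratic loss whose parameter lies in $[1/3,2/3]$. This interval is sharp.
- Theorem 3 applies to arbitrary data. It replaces obedience with moment inequalities that are necessary and sufficient for any given convex loss.

Our methods are closest to those of Kolotilin, Corrao, and Wolitzky (2023). For a receiver with a fixed action set, they show that signals pooling two states suffice, and they study duality and negative assortative pooling. We borrow these ideas. In their setting, splitting a belief that induces one action into pairs that induce the same action leaves the outcome unchanged. Here the split also removes competing forecasts, and so it enlarges the set of attainable outcomes.

Section 2 sets up the model. Section 3 studies nonparametric identification, Section 4 treats arbitrary data, and Section 5 concludes. Proofs are in the Appendixes.

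## 2. THE FORECASTING ENVIRONMENT

### 2.1. Private Information and Forecaster Behavior

Outcomes and forecasts lie in a compact set $D\subset\mathbb R$ with at least two points. The set $\Delta(D)$ of distributions on $D$ carries the weak topology. Let $\mathscr C_{nbcc}$ be the set of continuous $\ell:D\times D\to[0,\infty)$ with $\ell(a,y)=0$ if and only if $a=y$. The first argument is the forecast. These are the canonical losses of LS with no bias in case of certainty. Write

$$L_q^\ell(a)=\int \ell(a,y)\,q(dy),\qquad Br(q\mid F,\ell)=\arg\min_{a\in F}L^\ell_q(a),$$

and let $Br(q\mid\ell)=Br(q\mid \operatorname{supp}q,\ell)$. We omit the superscript when the loss is clear.

We suppress time subscripts. The realization is $Y$, the forecast is $f$, and the forecaster's covariates $(Z,Z')$ take values in Polish spaces. The conditional laws of $Y$ given $(Z,Z')$ and given $(Z,f)$ are $p_{Z,Z'}$ and $p_{Z,f}$.

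**Assumption 1.** The forecast is a measurable function of $(Z,Z')$, and $f\in Br(p_{Z,Z'}\mid\ell)$ almost surely.

**Assumption 2.** The econometrician knows the law $P$ of $(Z,f,Y)$ and knows nothing about $Z'$.

DEFINITION 2.1. *A law $P$ is **generated** by $\ell$ if it arises under Assumption 1 for some $Z'$. It is **compatible** with $\ell$ if it is a limit in total variation of laws generated by $\ell$.*

The limit is included because no test based on finitely many independent observations can have power above its size against a compatible law.¹ Define

$$R_a(\ell)=\{q\in\Delta(D): L_q(a)\le L_q(b)\text{ for all }b\in\operatorname{supp}q\}.$$

Let $H_a(\ell)$ be the set of mixtures $\int q\,\tau(dq)$, where $\tau$ is a probability on $R_a(\ell)$. Write $R(\ell)$ and $H(\ell)$ for the graphs of these correspondences in $D\times\Delta(D)$. The familiar representation of signals as distributions of posteriors (Kamenica and Gentzkow, 2011) gives the following.

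PROPOSITION 2.1. *$P$ is compatible with $\ell$ if and only if $p_{Z,f}\in H_f(\ell)$ almost surely. In that case, for every $\epsilon\in(0,1)$, the law obtained by replacing $Y$ with $f$ with probability $\epsilon$ is generated by $\ell$, with unique best responses.*

With a fixed set of admissible forecasts, the analogue of $R_a(\ell)$ would be convex and mixing would add nothing. Here $R_a(\ell)$ need not be convex.

### 2.2. The Loss Functions

DEFINITION 2.2. *A loss $\ell\in\mathscr C_{nbcc}$ is **convex**, written $\ell\in\mathscr V$, if there is a continuous, strictly increasing $\phi:D\to\mathbb R$ such that*

$$\ell(b',y)\le\lambda\ell(b,y)+(1-\lambda)\ell(b'',y)$$

*for all $y$ whenever $\phi(b')=\lambda\phi(b)+(1-\lambda)\phi(b'')$ and $\lambda\in[0,1]$.*

This class contains all losses that are convex in the forecast and all generalized piecewise linear losses. It also contains the Bregman losses with strictly convex, continuously differentiable generator: take $\phi$ to be the generator's derivative. If $\ell\in\mathscr V$, then $\ell(\cdot,y)$ increases strictly as the forecast moves away from $y$.

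Our running example is the asymmetric power family

$$\ell_{k,\rho}(a,y)=\begin{cases}\rho\,(y-a)^k,&y>a,\\ (a-y)^k,&y\le a,\end{cases}\qquad k,\rho>0,$$

which is convex for $k\ge1$. The asymmetry parameter of Elliott et al. (2005) is $\alpha=\rho/(1+\rho)$.

DEFINITION 2.3. *For distinct $x,a,y$, the forecast $a$ **hedges** $x$ and $y$ under $\ell$ if*

$$\frac{\ell(a,x)}{\ell(y,x)}+\frac{\ell(a,y)}{\ell(x,y)}\le1.\tag{1}$$

*A three-point set is **unhedged** if none of its points hedges the other two.*

Let $s_{xy}$ be the distribution proportional to $\delta_x/\ell(y,x)+\delta_y/\ell(x,y)$. It makes the forecasts $x$ and $y$ equally good, and (1) says that $a$ is then at least as good as both. Equality in (1) is the three-point boundary problem of LS. Under a convex loss, the middle point of every triple is its only hedge.

Our results are stated in terms of the **offset rate**

$$\kappa_\ell(x,a,y)=\frac{\ell(y,x)-\ell(a,x)}{\ell(a,y)},\qquad y\notin\{x,a\}.\tag{2}$$

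When the forecast $a$ competes with the forecast $y$, one unit of probability at $x$ offsets $\kappa_\ell(x,a,y)$ units at $y$. Call $(x,a,y)$ **aligned** if $x\le a<y$ or $y<a\le x$. Convex losses have positive offset rates on aligned triples. With $g_k(t)=(1+t)^k-t^k$, the power family has, for $u\ge0$ and $v>0$,

$$\kappa(a-u,a,a+v)=g_k(u/v)/\rho,\qquad \kappa(a+u,a,a-v)=\rho\,g_k(u/v).\tag{3}$$

## 3. NONPARAMETRIC IDENTIFICATION

### 3.1. Definition and Examples

DEFINITION 3.1. *The **identified set** $\mathscr I(P)$ is the set of $m\in\mathscr C_{nbcc}$ with which $P$ is compatible.*

**Example 3.1**

Let $D=\{0,1,2\}$ and take square loss. A private signal yields the beliefs $(0.6,0.4,0)$ and $(0.6,0,0.4)$ with equal probability. After either signal the forecast is $0$. The econometrician sees the distribution $(0.6,0.2,0.2)$, which has full support. Under it, forecasting $0$ costs $1$ and forecasting $1$ costs $0.8$. An obedience test therefore rejects the true loss.

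**Example 3.2**

On the same set, let the belief be $(0.8,0.1,0.1)$. Square loss gives the forecast $0$ and quartic loss gives $1$, so the two are distinguished if beliefs are observed. But a quartic loss forecaster whose private signal splits this belief into $(0.8,0.2,0)$ and $(0.8,0,0.2)$ always reports $0$. Theorem 1 shows that she can imitate square loss at every belief.

To describe the most that data can reveal, put

$$\mathscr I^*(\ell^\circ)=\{m\in\mathscr C_{nbcc}:H(\ell^\circ)\subset H(m)\}.$$

A **design** is a sequence $\{p_t\}\subset\Delta(D)$. It gives rise to a law $P$ as follows. The covariate $Z$ takes each value $t\in\mathbb N$ with positive probability, $Y$ has conditional law $p_t$, and the forecast is some $f_t\in Br(p_t\mid\ell^\circ)$. Thus the forecaster has no private information, although the econometrician does not know this.

A design is **rich** if the pairs $(p_t,\operatorname{supp}p_t)$ are dense among the pairs $(p,F)$ with $F$ compact and $p(F)=1$.² It is a **dense full-support design** if the $p_t$ are dense in $\Delta(D)$ and all have support $D$.

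PROPOSITION 3.1. *If $P$ is compatible with $\ell^\circ$, then $\mathscr I(P)\supset\mathscr I^*(\ell^\circ)$. Equality holds under a rich design. Under a dense full-support design, $m\in\mathscr I(P)$ if and only if $p\in H_a(m)$ whenever $a\in Br(p\mid D,\ell^\circ)$.*

We say that $\ell^\circ$ is **identified** if $\mathscr I^*(\ell^\circ)$ contains only its positive multiples.

### 3.2. The Identified Set under the Most Informative Data

In the following theorem, the alternative $m$ is not assumed to be convex, monotone, or differentiable.

THEOREM 1. *Let $\ell^\circ\in\mathscr C_{nbcc}$.*

*(i) Every $m\in\mathscr I^*(\ell^\circ)$ is proportional to $\ell^\circ$ on each two-point set and on each three-point set that is unhedged under $\ell^\circ$. It satisfies $\kappa_m(x,a,y)\ge\kappa_{\ell^\circ}(x,a,y)$ whenever $a$ hedges $x$ and $y$ under $\ell^\circ$. In particular, a loss with no hedges is identified.*

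*(ii) If $\ell^\circ\in\mathscr V$, then*

$$\mathscr I^*(\ell^\circ)=\{m\in\mathscr C_{nbcc}:\kappa_m\ge\kappa_{\ell^\circ}\text{ on all aligned triples}\}.\tag{4}$$

*This set contains $\psi(|a-y|)\,\ell^\circ(a,y)$ for every continuous nondecreasing $\psi$ that is positive on $(0,\infty)$. Hence no convex loss is identified when $\#D\ge3$.*

*(iii) If $\ell^\circ\in\mathscr V$ and $D$ is finite, every law generated by $\ell^\circ$ is generated by every $m$ in (4).*

The set (4) is a convex cone, since each inequality is linear in $m$ after clearing the denominator. The triples with $x=a$ fix the asymmetry ratios $m(y,a)/m(a,y)$. The other triples bound curvature from below. There is no upper bound, because a forecaster with a stronger wish to compromise may have learned that the compromise cannot occur.

The power family on an interval has a threshold at $k^\circ=1$. For $k^\circ<1$ there are no hedges. Indeed, for a middle point the left side of (1) is $\lambda^{k^\circ}+(1-\lambda)^{k^\circ}>1$ for some $\lambda\in(0,1)$, and for an outer point one term already exceeds $1$. Such a loss is identified in all of $\mathscr C_{nbcc}$. For $k^\circ\ge1$, Theorem 1(ii) and (3), evaluated at $u=0$ and $u=v$, give

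$$\ell_{k,\rho}\in\mathscr I^*(\ell_{k^\circ,\rho^\circ})\iff \rho=\rho^\circ\text{ and }k\ge k^\circ.$$

COROLLARY 3.1. *If $\#D=3$, a loss is identified if and only if $D$ is unhedged. For every finite $D$ with $\#D\ge3$, the identified losses and the unidentified losses both have nonempty interior.*

**Proof.** If $a$ hedges $x$ and $y$, relabel the three points so that $x<a<y$. Definition 2.2 then holds with $\phi(x)=0$, $\phi(y)=1$, and $\phi(a)=\ell(a,x)/\ell(y,x)$. Theorem 1 gives the first claim. For finite $D$, having no hedges and being strictly convex in the forecast are both open conditions, and both are satisfied by members of the power family. ∎

Thus the generic identification theorem of LS does not survive private information. The hidden support is responsible. If $F=\operatorname{supp}p_{Z,Z'}$ were a function of $Z$, averaging would still give $f\in Br(p_{Z,f}\mid F,\ell^\circ)$.

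### 3.3. Forecasters Whose Beliefs Have No Gaps

Empirical work usually has in mind a smooth loss and beliefs supported on intervals. The next result shows what such a forecaster reveals when the interval property is not assumed by the econometrician.

THEOREM 2. *Let $D$ be an interval. Let $\ell^\circ\in\mathscr C_{nbcc}$ be convex in the forecast, with jointly continuous derivative $V(a,y)=\partial\ell^\circ(a,y)/\partial a$. Under a dense full-support design, $m\in\mathscr I(P)$ if and only if*

$$\kappa_m(x,a,y)\ge\left|\frac{V(a,x)}{V(a,y)}\right|\quad\text{whenever $a$ is strictly between $x$ and $y$.}\tag{5}$$

*Every such $m$ is compatible with every law that $\ell^\circ$ generates from beliefs supported on intervals.*

COROLLARY 3.2. *Let $\ell^\circ=\ell_{k^\circ,\rho^\circ}$ with $k^\circ>1$. Then $\ell_{k,\rho}$ satisfies (5) if and only if*

$$\max\left\{\frac{\rho}{\rho^\circ},\frac{\rho^\circ}{\rho}\right\}\le\inf_{t>0}\frac{(1+t)^k-t^k}{t^{k^\circ-1}}.$$

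*No $k<k^\circ$ qualifies. For $k=k^\circ$ the condition is $\rho^\circ/k\le\rho\le k\rho^\circ$.*

**Proof.** Substitute (3) into (5) and note that $u/v$ takes every positive value. As $t\to\infty$, $g_k(t)\sim kt^{k-1}$. For $k>1$, also $g_k(t)\ge kt^{k-1}$. ∎

For $k=2$ and $\rho^\circ=1$ this is the interval $\alpha\in[1/3,2/3]$. Conversely, optimal unrestricted forecasts under any asymmetric quadratic loss with $\alpha$ in this interval are compatible with ordinary square loss.

Inside the interval, the imitation requires neither a limit nor an elaborate signal.

PROPOSITION 3.2. *Let $p$ have full support on an interval $D$, and let $a\in Br(p\mid\ell_{k,\rho^\circ})$ with $k>1$. If $1/k<\rho/\rho^\circ<k$, then $p$ is a finite mixture of distributions $q_i$ with $a\in Br(q_i\mid\ell_{k,\rho})$. The support of each $q_i$ is a union of at most two intervals.*

In particular, if $p$ has a density, so does each of the private beliefs.

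## 4. SET IDENTIFICATION FROM ARBITRARY DATA

We now fix a forecast $a$ and the conditional law $p$ of the realization given $(Z,f)$. By Proposition 2.1, it suffices to decide whether $p\in H_a(\ell)$.

### 4.1. Sharp Moment Inequalities for Convex Losses

Call a distribution **simple at $a$** if it has at most one support point on each side of $a$. It may also charge $a$ itself.

THEOREM 3. *For $\ell\in\mathscr V$, the following are equivalent.*

*(i) $p\in H_a(\ell)$.*

*(ii) $p$ is a mixture of elements of $R_a(\ell)$ that are simple at $a$.*

*(iii) For every bounded Borel $w:D\to[0,\infty)$,*

$$\int_{y>a}w(y)\,p(dy)\le\int_{x\le a}\ \sup_{y>a}\,w(y)\kappa_\ell(x,a,y)\ p(dx),\tag{6}$$

$$\int_{y<a}w(y)\,p(dy)\le\int_{x\ge a}\ \sup_{y<a}\,w(y)\kappa_\ell(x,a,y)\ p(dx).\tag{7}$$

*Suprema are over $y\in D$, and an empty supremum is zero.*

Inequality (6) says that the probability above the forecast can be offset by the probability at or below it, when each low outcome is put to its best use. We can also say exactly when the usual conditions remain valid.

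COROLLARY 4.1. *Let $\ell\in\mathscr V$. Then $H_a(\ell)=\{p:a\in Br(p\mid D,\ell)\}$ for all $a$ if and only if $\ell$ has a three-point boundary problem at every three-point subset of $D$.*

Asymmetric absolute loss has this property. The degeneracy that excludes it from the identification theorem of LS makes its rationality test robust to private supports.

### 4.2. A Sharp Interval for the Asymmetry Parameter

Fix $k\ge1$. Let $\nu_-$ be the image of $p$ restricted to $\{y\le a\}$ under $u=a-y$. Let $\nu_+$ be the image of $p$ restricted to $\{y>a\}$ under $v=y-a$. By (3), the inequalities (6) say that $\rho\le\Gamma^+$, where

$$\Gamma^+=\inf_{w}\frac{\int\sup_{v}w(v)g_k(u/v)\,\nu_-(du)}{\int w\,d\nu_+}.$$

Here $v>0$ ranges over $D-a$, and the infimum is over bounded Borel $w\ge0$ with a positive denominator. Thus $\Gamma^+=\infty$ if $\nu_+=0$, and $\Gamma^+=0$ if $\nu_-=0$. Define $\Gamma^-$ in the same way after reflecting $p$ and $D$ about $a$. Both numbers are functions of $(Z,f)$. The sharp identified set for $\rho$ consists of the $\rho>0$ with

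$$1/\Gamma^-\le\rho\le\Gamma^+\quad\text{almost surely.}\tag{8}$$

The endpoints are found by matching the largest errors of one sign with the smallest errors of the other. Call a subset of the plane decreasing if $(u-u')(v-v')\le0$ for any two of its points.

PROPOSITION 4.1. *Suppose that $\nu_-$ and $\nu_+$ are nonzero. Then $\Gamma^+$ is the unique $\Gamma>0$ for which there is a measure $\omega(du,dv)$ with decreasing support such that*

*(a) the $v$-marginal of $\omega$ is $\nu_+$, and*

*(b) the $u$-marginal of $\Gamma\,\omega(du,dv)/g_k(u/v)$ is $\nu_-$.*

**Example 4.1**

Let $k=2$ and let the error be uniform on $[-1,1]$. The first-order condition would give $\alpha=1/2$. Proposition 4.1 calls for a curve from $(u,v)=(1,0)$ to $(0,1)$ along which $\Gamma v\,dv+(v+2u)\,du=0$. With $s=v/u$, this equation reads

$$d\log(\Gamma v^2+uv+2u^2)=\frac{ds}{\Gamma s^2+s+2}.$$

The endpoint condition is therefore $\log(\Gamma/2)=\int_0^\infty(\Gamma s^2+s+2)^{-1}ds$, which gives $\Gamma\approx3.42$. The sharp interval for $\alpha$ is approximately $[0.226,0.774]$.

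Some bound on $k$ is indispensable. Suppose that the events $Y-f\ge\eta$ and $Y-f\le-\eta$ both have conditional probability at least $\eta>0$ given $(Z,f)$. Then

$$\Gamma^\pm\ge\eta\,g_k(\eta/\operatorname{diam}D)\ge\eta\,(1+\eta/\operatorname{diam}D)^{k-1}.$$

Such forecasts, however biased, are compatible with symmetric power loss for all large $k$.

### 4.3. Nonconvex Losses

For a finite $D$, obedience consists of $\#D-1$ linear inequalities for each forecast. Unless $\mathrm P=\mathrm{NP}$, it has no tractable replacement that covers all losses.

PROPOSITION 4.2. *Given a finite $D$, a rational loss $\ell\in\mathscr C_{nbcc}$, a forecast $a$, and a rational $p$, deciding whether $p\in H_a(\ell)$ is NP-hard under polynomial-time Turing reductions.*

## 5. CONCLUSION

Confining forecasts to the support identifies a generic loss function when the support is observed. When the support may be private, the same restriction lets a forecaster imitate any convex loss that is less convex than her own. The best data then recover the asymmetry ratios and a lower bound on curvature. If the forecaster's beliefs have no gaps, even a known power $k$ leaves the asymmetry undetermined by a factor of $k$.

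Our description of $\mathscr I^*(\ell^\circ)$ is complete for convex losses, for losses with no hedges, and for all losses on three outcomes. For the remaining losses, Theorem 1(i) gives necessary conditions only. Another open question is how the identified sets shrink when the number of private signals or the width of the hidden gaps is bounded.

## NOTES

1. Compatibility is weaker than generation. For example, it allows a forecast to which the forecaster assigns vanishingly small probability. Theorem 1(iii) and Proposition 3.2 show that the failures of identification also occur with exact generation.

2. Compact sets carry the Hausdorff metric. Every limit $(p,F)$ of pairs $(p_t,\operatorname{supp}p_t)$ satisfies $p(F)=1$, so we read the denseness condition in Theorem 1(iii) of LS in this way. Rich designs exist, because any such $p$ can be approximated by distributions with support exactly $F$.

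## APPENDIX A: Auxiliary Results

We use two elementary facts repeatedly. First, if a mixture is concentrated on a closed set, so is almost every component. Second, since $\ell(b,a)>0$ for $b\neq a$,

$$q\in R_a(\ell),\ \epsilon\in(0,1)\quad\Longrightarrow\quad Br\big((1-\epsilon)q+\epsilon\delta_a\mid\ell\big)=\{a\}.\tag{A.1}$$

LEMMA A.1. *The sets $R(\ell)$ and $H(\ell)$ are compact, and $H_a(\ell)$ is the closed convex hull of $R_a(\ell)$. A mixing measure $\tau$ for $(a,p)\in H(\ell)$ can be chosen as a Borel function of $(a,p)$.*

**Proof.** Let $(a_n,q_n)\in R(\ell)$ converge to $(a,q)$. Each $b\in\operatorname{supp}q$ is a limit of points $b_n\in\operatorname{supp}q_n$. Passing to the limit in $L_{q_n}(a_n)\le L_{q_n}(b_n)$ shows that $R(\ell)$ is closed.

By the portmanteau theorem, the set of $(a,\tau)$ with $(\delta_a\otimes\tau)(R(\ell))=1$ is compact. Its image under the continuous map $(a,\tau)\mapsto(a,\int q\,d\tau)$ is $H(\ell)$, which is therefore compact. Each $H_a(\ell)$ is convex, and finite mixtures are dense in it. Finally, a continuous surjection between compact metric spaces has a Borel right inverse. ∎

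LEMMA A.2. *Let $\ell\in\mathscr C_{nbcc}$, and let $x,a,y$ denote distinct points.*

*(i) A distribution $q$ on $\{a,y\}$ is in $H_a(\ell)$ if and only if $q(y)\le\kappa_\ell(a,a,y)q(a)$.*

*(ii) A distribution $q$ on $\{x,y\}$ is in $H_a(\ell)$ if and only if*

$$q(y)\le\kappa_\ell(x,a,y)q(x)\quad\text{and}\quad q(x)\le\kappa_\ell(y,a,x)q(y).$$

*Such a $q$ exists if and only if $a$ hedges $x$ and $y$.*

**Proof.** In both parts, the stated inequalities describe membership in $R_a(\ell)$. They are linear, so mixing adds nothing.

If $a$ hedges $x$ and $y$, then $s_{xy}\in R_a(\ell)$. Conversely, let $q\in R_a(\ell)$ be concentrated on $\{x,y\}$. It charges both points, and $K=L_q(a)$ is positive. The inequalities $K\le L_q(y)$ and $K\le L_q(x)$ give $q(x)\ge K/\ell(y,x)$ and $q(y)\ge K/\ell(x,y)$. Substituting into $K=q(x)\ell(a,x)+q(y)\ell(a,y)$ yields (1). ∎

The next lemma applies the classical two-point decomposition of a centered distribution to a subgradient taken relative to the support.

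LEMMA A.3. *If $\ell\in\mathscr V$, every $q\in R_a(\ell)$ is a mixture of elements of $R_a(\ell)$ that are simple at $a$. If $q$ has an atom at $a$, they can all be chosen to have an atom at $a$.*

**Proof.** Assume $q\ne\delta_a$, and let $F=\operatorname{supp}q\cup\{a\}$. For $b\ne a$ put

$$\sigma_b(z)=\frac{\ell(b,z)-\ell(a,z)}{\phi(b)-\phi(a)}.$$

By convexity, $\sigma_b(z)$ is nondecreasing in $b$.

Suppose first that $F$ has points on both sides of $a$. Let $\sigma_+=\inf_{b\in F,\,b>a}\sigma_b$ and $\sigma_-=\sup_{b\in F,\,b<a}\sigma_b$. These are bounded monotone limits of continuous functions, and $\sigma_-\le\sigma_+$. Because $q\in R_a(\ell)$,

$$\int\sigma_-\,dq\le0\le\int\sigma_+\,dq.$$

Some convex combination $\sigma$ of $\sigma_-$ and $\sigma_+$ therefore has $\int\sigma\,dq=0$. It satisfies

$$\ell(b,z)-\ell(a,z)\ge(\phi(b)-\phi(a))\,\sigma(z),\qquad b\in F\setminus\{a\}.\tag{A.2}$$

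Taking $b=z$ shows that, on $F$, $\sigma$ is positive to the left of $a$ and negative to the right. Put $A=\int_{z<a}\sigma\,dq>0$ and $B=\int_{z>a}|\sigma|\,dq>0$. For $x<a<y$ in $F$, define

$$\mu_{x,y}=\frac{A}{\sigma(x)}\delta_x+q(\{a\})\delta_a+\frac{B}{|\sigma(y)|}\delta_y.\tag{A.3}$$

Then $\int\sigma\,d\mu_{x,y}=\int\sigma\,dq=0$. By (A.2), the normalization of $\mu_{x,y}$ lies in $R_a(\ell)$. Draw $x<a$ from $\sigma\,dq/A$ and, independently, $y>a$ from $|\sigma|\,dq/B$. The average of $\mu_{x,y}$ is $q$. Reweighting by total mass gives the required mixture.

Suppose next that $F\subset[a,\infty)$; the remaining case is symmetric. Take $\sigma=\sigma_+$, which is bounded above and satisfies (A.2). Monotone convergence gives $\int\sigma\,dq\ge0$, so $\sigma$ is integrable. Use (A.3) without its first term, for those $y$ at which $\sigma$ is finite. Each resulting measure integrates $\sigma$ to a nonnegative number. This suffices in (A.2), because every competitor $b$ exceeds $a$. ∎

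If $q$ is simple at $a$, then for any loss $m$ the condition $q\in R_a(m)$ reads

$$q(y)\le\sum_{x\in\operatorname{supp}q\setminus\{y\}}q(x)\,\kappa_m(x,a,y)\quad\text{for each }y\in\operatorname{supp}q\setminus\{a\}.\tag{A.4}$$

All triples appearing in (A.4) are aligned.

## APPENDIX B: Remaining Proofs

**Proof of Proposition 2.1.** Suppose $p_{Z,f}\in H_f(\ell)$ almost surely. Draw $(Z,f)$ according to $P$, then $q$ from the mixing measure of Lemma A.1, then $Y$ from $(1-\epsilon)q+\epsilon\delta_f$. Set $Z'=(f,q)$. By (A.1), Assumption 1 holds with a unique best response. The resulting law is the stated perturbation of $P$, and it tends to $P$ in total variation as $\epsilon\to0$.

Conversely, suppose $P$ is generated by $\ell$. Then $p_{Z,f}=\mathbb E[p_{Z,Z'}\mid Z,f]$ is a mixture of elements of $R_f(\ell)$.

Now let generated laws $P_n$ converge to $P$ in the variation norm $\|\cdot\|$. Let $\mu_n,\mu$ be the marginals of $\xi=(Z,f)$, and let $p^n_\xi,p_\xi$ be the conditional laws of $Y$. The triangle inequality gives

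$$\int\|p_\xi-p_\xi^n\|\,d(\mu\wedge\mu_n)\le\|P-P_n\|+\|\mu-\mu_n\|\le2\|P-P_n\|.$$

Let $d(\xi)\le1$ be the Prokhorov distance from $p_\xi$ to $H_f(\ell)$. It is at most $\|p_\xi-p^n_\xi\|$ for $(\mu\wedge\mu_n)$-almost every $\xi$. Hence $\int d(\xi)\,\mu(d\xi)\le3\|P-P_n\|\to0$. Since $H_f(\ell)$ is closed, the claim follows. ∎

**Proof of Proposition 3.1.** The inclusion follows from Proposition 2.1. For a design, let $S$ be the closure of $\{(f_t,p_t)\}$. Since $H(m)$ is closed, $m\in\mathscr I(P)$ if and only if $S\subset H(m)$.

Let the design be rich, and take $(a,q)\in R(\ell^\circ)$. Put $q_\epsilon=(1-\epsilon)q+\epsilon\delta_a$. Choose indices along which $(p_t,\operatorname{supp}p_t)\to(q_\epsilon,\operatorname{supp}q_\epsilon)$. By (A.1) and the theorem of the maximum, $f_t\to a$ along these indices. Letting $\epsilon\to0$ gives $(a,q)\in S$. Thus $S=R(\ell^\circ)$. By Lemma A.1, $R(\ell^\circ)\subset H(m)$ is equivalent to $H(\ell^\circ)\subset H(m)$.

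For a dense full-support design, the same argument with the feasible set held at $D$ gives $S=\{(a,p):a\in Br(p\mid D,\ell^\circ)\}$. ∎

**Proof of Theorem 1(i).** Write $\ell=\ell^\circ$ and suppose $H(\ell)\subset H(m)$.

*Step 1: Pairs.* Lemma A.2(i) gives $\kappa_m(a,a,y)\ge\kappa_\ell(a,a,y)$. Interchanging $a$ and $y$ replaces both sides by their reciprocals, so equality holds. Thus $r(a,y)=m(a,y)/\ell(a,y)$, defined for $a\ne y$, is symmetric. The distributions $s_{ay}$ are the same for both losses.

*Step 2: Hedged triples.* Suppose $a$ hedges $x$ and $y$ under $\ell$. By Lemma A.2(ii), the ratios $q(y)/q(x)$ admitted by $H_a(\ell)$ on $\{x,y\}$ form a nonempty closed interval with upper endpoint $\kappa_\ell(x,a,y)$. That endpoint is also admitted by $H_a(m)$, so it is at most $\kappa_m(x,a,y)$.

*Step 3: A point of total indifference.* Let $F=\{a,b,c\}$ be unhedged under $\ell$. By Lemma A.2(ii), no forecast outside the support of $q\in\Delta(F)$ belongs to $Br(q\mid F,\ell)$. Hence, for $j\in F$, the set $R_j(\ell)\cap\Delta(F)$ is the convex set on which $j$ is optimal in $F$, and

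$$H_j(\ell)\cap\Delta(F)=\{q\in\Delta(F):j\in Br(q\mid F,\ell)\}.\tag{B.1}$$

These three sets are closed, and each face of $\Delta(F)$ is covered by the sets indexed by its vertices. By the Knaster–Kuratowski–Mazurkiewicz lemma, they have a common point $\pi$. It has support $F$, and $\pi\in H_j(m)$ for all $j\in F$.

*Step 4: $F$ is unhedged under $m$.* Suppose instead that $b$ hedges $a$ and $c$ under $m$. For $n\in\{\ell,m\}$, put

$$\theta_n=\frac{n(b,a)}{n(c,a)}+\frac{n(b,c)}{n(a,c)},\qquad T(q)=q(a)-q(b)\frac{n(a,b)}{n(b,a)}-q(c)\frac{n(a,c)}{n(c,a)}.$$

Then $\theta_m\le1<\theta_\ell$. By Step 1, $T$ does not depend on $n$. Direct expansion gives, for $q\in\Delta(F)$,

$$T(q)=\frac{L^n_q(b)-L^n_q(a)}{n(b,a)}+q(c)\frac{n(a,c)}{n(b,a)}(1-\theta_n).\tag{B.2}$$

Let $q\in R_a(m)\cap\Delta(F)$. If $q(b)>0$, then (B.2) with $n=m$ gives $T(q)\ge0$. If $q(b)=0$, then $T(q)=[L_q^m(c)-L_q^m(a)]/m(c,a)\ge0$. So $T\ge0$ on $H_a(m)\cap\Delta(F)$. But (B.2) with $n=\ell$ gives $T(\pi)<0$, a contradiction.

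*Step 5: Proportionality.* By Step 4, (B.1) also holds for $m$. Thus all three forecasts are tied at $\pi$ under both losses. We finish with an indifference argument like that in Case 1 of the proof of Theorem 1(ii) of LS.

Let $d^n_{ij}=n(i,\cdot)-n(j,\cdot)\in\mathbb R^F$. Both $d^\ell_{ij}$ and $d^m_{ij}$ are orthogonal to the independent vectors $\pi$ and $s_{ij}$. They are therefore proportional, and their $j$th coordinates show that $d^m_{ij}=r(i,j)d^\ell_{ij}$. Since $d^n_{ab}+d^n_{bc}=d^n_{ac}$,

$$[r(a,b)-r(a,c)]\,d^\ell_{ab}+[r(b,c)-r(a,c)]\,d^\ell_{bc}=0.$$

Take the inner product with $s_{ab}$. We have $d^\ell_{ab}\cdot s_{ab}=0$, while $d^\ell_{bc}\cdot s_{ab}\ne0$ because $c$ does not hedge $a$ and $b$. Hence $r(b,c)=r(a,c)$, and then $r(a,b)=r(a,c)$.

If $\ell$ has no hedges, $r$ agrees on any two pairs that share a point, so it is constant. ∎

**Proof of Theorem 1(ii) and (iii).** Under a convex loss every middle point hedges. Steps 1 and 2 above therefore show that the inequalities in (4) are necessary.

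Conversely, let $m$ satisfy them. By (A.4), every element of $R_a(\ell^\circ)$ that is simple at $a$ belongs to $R_a(m)$. Lemma A.3 gives $R_a(\ell^\circ)\subset H_a(m)$, and Lemma A.1 gives $H_a(\ell^\circ)\subset H_a(m)$.

Let $m(a,y)=\psi(|a-y|)\ell^\circ(a,y)$. On an aligned triple, $|y-x|$ is at least as large as $|a-x|$ and $|y-a|$. Therefore

$$\kappa_m(x,a,y)\ge\frac{\psi(|y-x|)}{\psi(|y-a|)}\,\kappa_{\ell^\circ}(x,a,y)\ge\kappa_{\ell^\circ}(x,a,y).$$

If $\#D\ge3$ and $\psi$ is strictly increasing, $m$ is not a multiple of $\ell^\circ$.

For (iii), every belief $q$ with $a\in Br(q\mid\ell^\circ)$ has an atom at $a$. Its finitely many components $q'$ in Lemma A.3 have an atom at $a$ and lie in $R_a(m)$, so $a\in Br(q'\mid m)$. The construction can be taken to be Borel in $(a,q)$. Appending the index of the component to $Z'$ generates the same law under $m$. ∎

**Proof of Theorem 2.** By convexity, $V(a,z)$ is positive for $z<a$ and negative for $z>a$. Also $V(a,a)=0$, at interior points by minimality and at the endpoints by continuity.

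Let $a$ be strictly between $x$ and $y$. Let $q_{x,y}$ be the distribution proportional to $\delta_x/|V(a,x)|+\delta_y/|V(a,y)|$. It satisfies the first-order condition, so $a\in Br(q_{x,y}\mid D,\ell^\circ)$. By Lemma A.2(ii), condition (5) says exactly that all these distributions belong to $H_a(m)$. Necessity follows from Proposition 3.1.

Now assume (5), and let $a\in Br(p\mid D,\ell^\circ)$. If $a$ is an endpoint, the one-sided first-order condition forces $p=\delta_a$. Otherwise $\int V(a,z)\,p(dz)=0$. Unless $p=\delta_a$, formula (A.3) applies with $\sigma=V(a,\cdot)$ and $A=B>0$. It writes $p$ as a mixture of $\delta_a$ and the $q_{x,y}$. In every case $p\in H_a(m)$, which proves sufficiency.

If a belief has interval support, each forecast outside that interval is worse than the nearest endpoint. The on-support optimum is then optimal in $D$. The last assertion follows from the preceding paragraph, mixing, and Proposition 2.1. ∎

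**Proof of Proposition 3.2.** Put $\gamma=\rho/\rho^\circ$. The case $\gamma=1$ is trivial, and by reflection we may assume $1<\gamma<k$. The point $a$ is interior. Let $p_-$ be the restriction of $p$ to $\{z\le a\}$, and let $A=\int(a-z)^{k-1}dp_->0$.

Choose $\beta>1$ with $\beta\gamma<k$. For an integer $N$, put $v_i=\beta^{i-N}(\max D-a)$ for $0\le i\le N$. Define

$$J_0=(a,a+v_0],\qquad J_i=(a+v_{i-1},a+v_i]\ \ (i\ge1),\qquad B_i=\rho^\circ\int_{J_i}(z-a)^{k-1}dp>0.$$

The first-order condition for $\ell_{k,\rho^\circ}$ is $\sum_iB_i=A$. As $N\to\infty$, the number $c=(A-\gamma B_0)/(A-B_0)$ tends to $1$ from below. Fix $N$ so that $c>\beta\gamma/k$. Set

$$\lambda_0=\gamma B_0/A,\qquad\lambda_i=cB_i/A\ \ (i\ge1),\qquad\mu_i=\lambda_ip_-+p|_{J_i}.$$

The $\lambda_i$ are positive and sum to $1$, so $\sum_i\mu_i=p$. The support of $\mu_i$ is $[\min D,a]\cup\overline{J_i}$.

Under $\ell_{k,\rho}$, the convex function $L_{\mu_i}$ has derivative $k(\lambda_iA-\gamma B_i)$ at $a$. For $i=0$ this is zero, so $a$ is optimal. For $i\ge1$ it is negative, so $a$ beats every smaller forecast. With $v=v_{i-1}$, convexity also gives

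$$L_{\mu_i}(a+v)-L_{\mu_i}(a)\ \ge\ kv\lambda_iA-\rho\int_{J_i}(z-a)^k\,dp\ \ge\ vB_i(kc-\beta\gamma)>0.$$

By convexity again, $a$ beats all of $\overline{J_i}$. Normalizing the $\mu_i$ completes the proof. ∎

**Proof of Theorem 3.** (i)⇒(ii). The elements of $R_a(\ell)$ that are simple at $a$ form a compact set, so their mixtures form a closed convex set. By Lemma A.3 it contains $R_a(\ell)$, and hence $H_a(\ell)$.

(ii)⇒(iii). Let $q\in R_a(\ell)$ be simple at $a$. If it has a support point $y>a$, multiply (A.4) by $w(y)$ to obtain (6) for $q$. Otherwise (6) is trivial. The supremum in (6) is nonnegative and lower semicontinuous in $x$, so the inequality passes to mixtures. The proof of (7) is symmetric.

(iii)⇒(i). Suppose $p\notin H_a(\ell)$. By separation, there is a continuous $h$ with $\int h\,dp<0$ and $\int h\,dq\ge0$ for all $q\in R_a(\ell)$. In particular $h(a)\ge0$. By symmetry, we may assume that $h(y_0)<0$ for some $y_0>a$.

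For $x\le a<y$, the measure $\delta_x+\kappa_\ell(x,a,y)\delta_y$ makes $a$ and $y$ equally good. By convexity, $x$ is no better. Its normalization is thus in $R_a(\ell)$, and

$$h(x)+\kappa_\ell(x,a,y)h(y)\ge0.$$

Taking $y=y_0$ shows that $h>0$ on $\{x\le a\}$. With $w=\max\{-h,0\}$, it follows that $h(x)\ge\sup_{y>a}w(y)\kappa_\ell(x,a,y)$ for all $x\le a$. The right side of (6) is therefore at most

$$\int_{x\le a}h\,dp<-\int_{y>a}h\,dp\le\int_{y>a}w\,dp.$$

So (6) fails. ∎

**Proof of Corollary 4.1.** Suppose (1) is strict for some $x<a<y$. Then $s_{xy}\in R_x(\ell)$, but $a$ is strictly better than $x$ at $s_{xy}$. The asserted equality of sets fails at $x$.

Suppose instead that (1) is an equality for all $x<a<y$. If $\phi(a)=\lambda\phi(x)+(1-\lambda)\phi(y)$, convexity bounds its two terms by $1-\lambda$ and $\lambda$, so both bounds are attained. Thus each $\ell(\cdot,z)$ is affine in $\phi$ on each side of $z$. It follows that $L_q$ is affine in $\phi$ across every gap of $\operatorname{supp}q$. It also increases away from the convex hull of the support. Its minimum over $D$ is therefore attained on the support. Hence $R_a(\ell)=\{q:a\in Br(q\mid D,\ell)\}$, which is closed and convex. ∎

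**Proof of Proposition 4.1.** Write $g=g_k$, which is nondecreasing and at least $1$. Let $M$ be the mass of $\nu_-$, and let $d=\operatorname{diam}D$.

*Step 1: Existence.* First let $\nu_+$ have finitely many atoms $v_1<\dots<v_n$. Let $u(s)$ be a nonincreasing function that carries Lebesgue measure on $[0,M]$ to $\nu_-$, and set $u(s)=0$ for $s>M$. Given $\Gamma>0$, define $s_0=0$ and $s_1,\dots,s_n$ by

$$\int_{s_{j-1}}^{s_j}g(u(s)/v_j)\,ds=\Gamma\,\nu_+(\{v_j\}).$$

The integrands are bounded and at least $1$. So $s_n$ is continuous in $\Gamma$ and ranges over $(0,\infty)$. Choose $\Gamma$ with $s_n=M$. Map the measure $g(u(s)/v_j)\,ds/\Gamma$ on $(s_{j-1},s_j]$ to the plane by $s\mapsto(u(s),v_j)$, and sum over $j$. This gives $\omega$.

In general, approximate $\nu_+$ weakly by finitely supported measures on $(0,d]$ of the same mass. A subsequence of the resulting $\omega_n$ converges weakly to some $\omega$ on $[0,d]^2$. The limit has decreasing support and $v$-marginal $\nu_+$, so it does not charge $\{v=0\}$. The function $1/g(u/v)$ is bounded and continuous off that set. Hence $\omega_n/g\to\omega/g$ weakly, and $\Gamma_n=M/\int(1/g)\,d\omega_n$ has a finite positive limit. Property (b) passes to the limit.

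*Step 2: Any such $\Gamma$ equals $\Gamma^+$.* For a weight $w$, let $W(u)=\sup_vw(v)g(u/v)$. By (a) and (b),

$$\int W\,d\nu_-=\Gamma\int\frac{W(u)}{g(u/v)}\,d\omega\ge\Gamma\int w\,d\nu_+.\tag{B.3}$$

Thus $\Gamma^+\ge\Gamma$. It remains to find a positive $w$ giving equality, which we do by the usual construction of a transport potential.

The function $s\mapsto g(e^s)=k\int_0^1(e^s+t)^{k-1}dt$ is log-convex, being an integral of log-convex functions. So the elasticity $E(t)=tg'(t)/g(t)$, with $E(0)=0$, is nonnegative and nondecreasing. For $s,v\in(0,d]$, put

$$U(s)=\sup\{u':(u',v')\in\operatorname{supp}\omega,\ v'\ge s\},\qquad w(v)=\exp\left(-\int_v^dE\big(U(s)/s\big)\frac{ds}{s}\right),$$

with $\sup\varnothing=0$. Then $0<w\le1$. If $(u,v_0)\in\operatorname{supp}\omega$ and $v_0>0$, then $U(v)\ge u$ for $v<v_0$ and $U(v)\le u$ for $v>v_0$. For almost every $v$,

$$\frac{\partial}{\partial v}\log\big[w(v)g(u/v)\big]=\frac{E(U(v)/v)-E(u/v)}{v}.$$

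This is nonnegative below $v_0$ and nonpositive above it. So $W(u)=w(v_0)g(u/v_0)$ for $\omega$-almost every $(u,v_0)$, and (B.3) is an equality. ∎

**Proof of Proposition 4.2.** For a graph on $\{1,\dots,n\}$ and weights $x\in\mathbb R^n_+$, the weighted fractional chromatic number is

$$\chi(x)=\min\Big\{\sum_Ic_I:\ c_I\ge0,\ \sum_Ic_I1_I=x\Big\},$$

where $I$ ranges over independent sets. Computing it is NP-hard (Grötschel, Lovász, and Schrijver, 1981).

Let $D=\{0,1,\dots,n\}$ and $\ell(b,0)=b$. For $y\ge1$, let $\ell(b,y)=y-b$ if $b=y$ or if $b$ is a neighbor of $y$ with $b<y$. Otherwise let $\ell(b,y)=y$. Then $\ell\in\mathscr C_{nbcc}$. Writing $y\sim b$ for adjacency, we have, for $b\ge1$,

$$L_q(b)-L_q(0)=b\Big[q(0)-q(b)-\sum_{y>b,\ y\sim b}q(y)\Big].\tag{B.4}$$

We claim that

$$H_0(\ell)=\{p:\chi(p(1),\dots,p(n))\le p(0)\}.$$

If $p$ belongs to the right side, it is a mixture of uniform distributions on sets $\{0\}\cup I$ with $I$ independent or empty. These lie in $R_0(\ell)$ by (B.4).

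Conversely, let $q\in R_0(\ell)$. For $b=n,n-1,\dots,1$, choose a set $E_b\subset[0,q(0)]$ of Lebesgue measure $q(b)$ that is disjoint from $E_y$ for every neighbor $y>b$. This is possible by (B.4) when $q(b)>0$, and we take $E_b$ empty otherwise. For each $s$, the set $\{b:s\in E_b\}$ is independent. Integrating its indicator over $s\in[0,q(0)]$ gives $\chi(q(1),\dots,q(n))\le q(0)$. This inequality defines a closed convex set, which proves the claim.

Taking $p$ proportional to $(t,x_1,\dots,x_n)$, one membership query decides whether $\chi(x)\le t$. For rational $x$, the number $\chi(x)$ is the value of a linear program with $n$ equality constraints and 0–1 coefficients, so it has polynomial encoding length. Bisection therefore computes it with polynomially many queries. ∎
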